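# A Short Proof of a Corrected Consistency Theorem for Empirical Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit Ng and Subrahmanian's theorem that their algorithm decides the consistency of monadic deductive databases with empirical probabilities. The theorem is false as printed: the algorithm accepts an inconsistent program with three clauses. We correct one step and prove soundness and completeness for all empirical programs, with the same solvability test as a primitive. When the probability bounds are rational, one algebraic identity also disposes of that test. This gives a proof of total correctness that uses no result from linear or integer programming. Their theorem on query processing also fails as printed. For consistent programs with rational bounds, the same identity yields a query procedure that is sound and complete for a specification made precise here.

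## 1 Introduction

Probabilities in a deductive database may express degrees of belief [8], or they may record proportions in a population [3]. Ng and Subrahmanian [7] developed the second reading for unary predicates. Their *empirical programs* combine ordinary clauses with bounds on conditional proportions, and are interpreted over finite domains. We take their main result to be Theorem 2, which asserts that their Algorithm 1, based on integer programming, decides consistency. Their Theorem 4 asserts that a query procedure is sound and complete. Both are stated without proof in [7].

Our aim is a proof of the consistency theorem from first principles. **Neither theorem is true as printed** (Examples 2 and 4), so what we prove are corrected statements. The syntax of programs and the definition of a model are unchanged.

We first repair the consistency algorithm by replacing its Step 8. The repaired algorithm is sound and complete for every empirical program, with arbitrary real bounds (Theorem 1). As in [7], it calls a test for integer solvability of linear constraints.

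We then remove that call when the bounds are rational, which is the input that standard integer programming algorithms require. We start with populations of one individual. For each inequality in turn, we mix the populations that violate it with those that satisfy it. A program is consistent exactly when some population survives and the ground clauses can be satisfied using the kinds of individual that survive (Theorem 2). The mixing step is the classical double description method [9], and its proof is one identity, given in full.

Finally, for consistent programs with rational bounds, we show that the surviving populations also give the tightest probability range for each preferred reference class (Theorem 3).

The simplification is thus twofold. The proof relies on no theorem about constraint solving, and one lemma serves both consistency and queries, with no unfolding or chaining of clauses. We claim no gain in running time.

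## 2 Empirical Programs

We recall the setting of [7]. The language $\mathcal L$ has finitely many unary predicate symbols, $m\ge 0$ constants and no function symbols. A *property* is a Boolean combination of predicate symbols.

**Definition 1** An *empirical program* $P=\langle C,E\rangle$ consists of the following finite sets.

1) The *context* $C=C_1\cup C_2$. The clauses of $C_1$ are universally quantified and have the form $L_0(X)\leftarrow L_1(X)\wedge\dots\wedge L_n(X)$, where each $L_i$ is a predicate symbol or its negation. The clauses of $C_2$ are built in the same way from ground literals. Negation is classical.

2) The set $E$ of *empirical clauses* $[a,b]\,F(X)\leftarrow H(X)$. Here $F,H$ are properties, $0\le a\le b\le 1$ are real, and $[a,b]\ne[0,0],[1,1]$.

We call $P$ *rational* if all its bounds $a,b$ are rational. □

A body with several conjuncts is written as a single property $H$, and an empty body is read as *true*.

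**Example 1** The following program is from [7].

$$C:\ \mathit{Monk\_seal}(joe)\leftarrow\qquad\qquad E:\ [0.4,0.45]\ \mathit{Female}(X)\leftarrow \mathit{Monk\_seal}(X)$$

Its empirical clause constrains the monk seals as a group and leaves the sex of $joe$ open. □

## 3 Model Theoretic Semantics

### 3.1 Interpretations and Models

An interpretation $I$ has a finite nonempty domain and sends distinct constants to distinct individuals. Let $\|F\|_I$ be the number of individuals with property $F$.

**Definition 2** $I$ is a *model* of $\langle C,E\rangle$ if it satisfies $C$ classically and, for each clause $[a,b]\,F(X)\leftarrow H(X)$ in $E$,

$$a\,\|H\|_I\ \le\ \|F\wedge H\|_I\ \le\ b\,\|H\|_I .$$

A program is *consistent* if it has a model. □

This is Definition 4 of [7] with the denominator cleared. In particular, the clause holds when $\|H\|_I=0$.

The *type* of an individual is the set of predicate symbols true of it. We regard types as truth assignments. A type is *legal* if it satisfies every clause of $C_1$, read propositionally.

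**Definition 3** A *population* is a vector $v=(v_t)$ of nonnegative integers indexed by types. Type $t$ *occurs* in $v$ if $v_t\ge1$. Put $v(F)=\sum_{t\models F}v_t$. Each clause $[a,b]\,F(X)\leftarrow H(X)$ in $E$ gives two linear forms in $v$:

$$v(F\wedge H)-a\,v(H)\qquad\text{and}\qquad b\,v(H)-v(F\wedge H).$$

Let $\Phi$ be the set of these forms. A population $v$ is *admissible* if only legal types occur in it and $\varphi(v)\ge0$ for all $\varphi\in\Phi$. □

The forms have no constant term, so **a sum of admissible populations is admissible**.

We identify a Herbrand interpretation of the whole language $\mathcal L$ with a map $\tau$ from constants to types. An interpretation $I$ determines a nonzero population $v_I$, which counts its individuals by type. It also determines a map $\tau_I$, which gives the type of the individual named by each constant. The truth of a ground clause depends only on $\tau_I$. So Definition 2 says:

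$$I\text{ is a model of }P\iff v_I\text{ is admissible and }\tau_I\models C_2. \tag{1}$$

### 3.2 Consistency of Empirical Programs

In this notation, Algorithm 1 of [7] runs through the Herbrand models $\tau$ of $C_2$. It accepts if, for some $\tau$, there is a nonzero admissible population $v$ (Steps 6 and 7) that meets the following condition (Step 8):

$$v(L)\ \ge\ \#\{c:\tau(c)\models L\}\qquad\text{for }L\in\{A,\neg A\}\text{ and each predicate symbol }A\text{ in }C_2 .$$

This condition counts each literal separately. It does not ensure that the literals true of a constant hold of a single individual.

**Example 2** Let $\mathcal L$ have predicate symbols $A,B$ and one constant $c$. Take $E=\emptyset$ and

$$C=\{\,A(c)\leftarrow,\quad \neg B(c)\leftarrow,\quad B(X)\leftarrow A(X)\,\}.$$

This program is inconsistent. The ground clauses have the Herbrand model $\tau(c)=\{A\}$, for which Step 8 requires only $v(A)\ge1$ and $v(\neg B)\ge1$. One individual of type $\{A,B\}$ and one of type $\emptyset$ form an admissible population meeting both requirements. The algorithm accepts, so Theorem 2 of [7] is false.

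Checking the context beforehand does not cure the defect. Take the consistent context $\{A(c)\leftarrow,\ B(c)\leftarrow\}$ and the clause $[\frac12,\frac12]\,A(X)\leftarrow (A\wedge B)(X)$. The clause forces $\|A\wedge B\|_I=0$, so there is no model. The algorithm again accepts, using one individual of type $\{A\}$ and one of type $\{B\}$. □

The repair is to replace Step 8 by the constraints $v_{\tau(c)}\ge 1$.

**Algorithm 1** The input is an empirical program.

1. For each Herbrand model $\tau$ of $C_2$, test whether there is a nonzero admissible population in which $\tau(c)$ occurs for every constant $c$.
2. Declare the program consistent if some $\tau$ passes the test, and inconsistent otherwise. □

There are finitely many tests. Each asks whether a system of linear constraints has a solution in nonnegative integers, as does Step 9 in [7]. For the moment we treat this test as a primitive.

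**Theorem 1** Let $P$ be any empirical program. A Herbrand model $\tau$ of $C_2$ passes the test iff $\tau=\tau_I$ for some model $I$ of $P$. Hence, given the test as a primitive, $P$ is consistent iff Algorithm 1 declares it so.

*Proof.* If $I$ is a model, then (1) shows that $\tau_I\models C_2$ and that $v_I$ witnesses the test for $\tau_I$.

Conversely, let $v$ witness the test for $\tau$. Take a domain with $(m+1)v_t$ individuals of each type $t$. It is finite and nonempty, and its population $(m+1)v$ is admissible. It has more than $m$ individuals of each type $\tau(c)$. We can therefore assign distinct individuals to the $m$ constants so that each $c$ receives type $\tau(c)$. By (1), the result is a model. □

### 3.3 Deciding Consistency of Rational Programs

To carry out the test, one must restrict how the bounds are given. Suppose they were given as programs computing approximations. For a Turing machine, let $\varepsilon=2^{-s-2}$ if it halts at step $s$, and $\varepsilon=0$ if it never halts. This number can be approximated effectively to any precision. The clauses $[0,\frac12]\,A(X)\leftarrow$ and $[\frac12+\varepsilon,1]\,A(X)\leftarrow$ are jointly consistent iff the machine never halts, so no algorithm could decide consistency.

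From now on $P$ is rational. We multiply each form in $\Phi$ by a positive integer to make its coefficients integers.

**Algorithm 2** The input is a rational empirical program.

1. Let $G$ be the set of populations consisting of one individual of legal type.
2. For each $\varphi\in\Phi$ in turn, replace $G$ by
$$\{\,p\in G:\varphi(p)\ge0\,\}\ \cup\ \{\,\varphi(p)\,q-\varphi(q)\,p\ :\ p,q\in G,\ \ \varphi(p)\ge0>\varphi(q)\,\}.$$
3. Call a type *live* if it occurs in some member of $G$. Let $W$ be the set of maps from constants to live types that satisfy $C_2$.
4. Declare the program consistent if $G$ and $W$ are both nonempty, and inconsistent otherwise. □

Every step is a finite enumeration with integer arithmetic, so the algorithm halts. In the next lemma, sums may be empty and may repeat terms.

**Lemma 1** After Step 2, every member of $G$ is a nonzero admissible population. Every admissible population has a positive integer multiple that is a sum of members of $G$.

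*Proof.* We use induction on the forms processed, reading "admissible" with respect to those forms only. Both claims hold after Step 1. Let $\varphi$ be the next form.

A retained member $p$ has $\varphi(p)\ge0$. A new member $\varphi(p)q+|\varphi(q)|p$ is a nonempty sum of old members, and $\varphi$ vanishes on it. This proves the first claim.

Now let $v$ be admissible for the earlier forms and for $\varphi$. By induction, for some integer $N\ge1$,

$$Nv=\sum_i p_i+\sum_j q_j,$$

where the terms are old members of $G$ with $\varphi(p_i)\ge0>\varphi(q_j)$. If there is no $q_j$, we are done. Otherwise put $\alpha=\sum_i\varphi(p_i)$ and $\beta=-\sum_j\varphi(q_j)$. Since $\alpha-\beta=N\varphi(v)\ge0$, we have $\alpha\ge\beta>0$. Then

$$\alpha Nv\ =\ (\alpha-\beta)\sum_i p_i\ +\ \sum_{i,j}\bigl(\varphi(p_i)\,q_j-\varphi(q_j)\,p_i\bigr), \tag{2}$$

because the double sum equals $\alpha\sum_j q_j+\beta\sum_i p_i$. The right side is a sum of members of the new $G$. □

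**Theorem 2** Algorithm 2 decides the consistency of rational empirical programs. For a consistent rational program $P$, moreover, $W=\{\tau_I: I\text{ is a model of }P\}$.

*Proof.* Let $I$ be a model. By (1) and Lemma 1, a positive multiple of $v_I\neq0$ is a sum of members of $G$. So $G\ne\emptyset$ and every type occurring in $I$ is live. Hence $\tau_I\in W$.

Conversely, let $G\ne\emptyset$ and $\tau\in W$. The population $\sum_{g\in G}g$ is nonzero and admissible, and every live type occurs in it. By Theorem 1, $\tau=\tau_I$ for some model $I$. □

**Example 3** In Example 1, let $v_1$ and $v_2$ count the female and the non-female monk seals, and let $v_3,v_4$ count the other two types. The forms are $3v_1-2v_2$ and $9v_2-11v_1$. Up to positive multiples, Step 2 ends with

$$(2,3,0,0),\qquad(9,11,0,0),\qquad(0,0,1,0),\qquad(0,0,0,1).$$

All four types are live, and the program is consistent. In both programs of Example 2, the type required for $c$ is not live, so Algorithm 2 rejects them. □

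## 4 Query Processing for Consistent Empirical Programs

### 4.1 What a Query Should Return

A query $F(d)$ asks for the probability that the constant $d$ has property $F$. Algorithm 4 of [7] returns 1 or 0 if the context settles $F(d)$. Otherwise it consults those compiled empirical clauses whose bodies the context proves of $d$. Theorem 4 of [7] asserts that the output is the set of ranges satisfied by all models.

That paper does not define when a model satisfies a range for a ground query. Under any definition, however, two programs with the same models would have to receive the same answers.

**Example 4** Let $\mathcal L$ have one predicate symbol $A$ and one constant $d$. Consider

$$P_1=\bigl\langle\{\neg A(X)\leftarrow A(X)\},\ \emptyset\bigr\rangle,\qquad P_2=\bigl\langle\emptyset,\ \{[\tfrac12,\tfrac12]\,A(X)\leftarrow A(X)\}\bigr\rangle .$$

The models of each are exactly the interpretations in which $A$ is empty. On the query $\neg A(d)$, the procedure of [7] returns 1 for $P_1$.

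For $P_2$, the compiled context contains only tautologies, so it proves neither $A(d)$ nor $\neg A(d)$. Each chaining rule (Algorithm 3 of [7]) keeps the body of a premise or takes the disjunction of two bodies. Every compiled body is therefore equivalent to $A$, and no clause applies to $d$. The procedure returns nothing. So Theorem 4 of [7] fails for at least one of the two programs. □

We keep the intended policy, which is to deduce an answer if possible and otherwise to use the maximally specific reference classes. We state it in terms of the models of the whole program. Fix any finite set $\mathcal H$ of properties as candidate reference classes, for instance the bodies in $E$ and their disjunctions.

**Definition 4** Let $P$ be consistent and let $F(d)$ be a query.

1) $H\in\mathcal H$ is *applicable* if $H(d)$ holds in every model. Write $H\preceq H'$ if $H'(X)\leftarrow H(X)$ holds in every model. An applicable $H$ is *preferred* if $H\preceq H'$ for every applicable $H'$ with $H'\preceq H$.

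2) For applicable $H$, let $range(F|H)$ be the smallest closed interval containing $\|F\wedge H\|_I/\|H\|_I$ for all models $I$. The denominator is positive because $H(d)$ holds.

3) The set of *correct answers* is $\{[1,1]\}$ if $F(d)$ holds in all models, and $\{[0,0]\}$ if it holds in none. Otherwise it is $\{range(F|H):H\text{ is preferred}\}$. □

### 4.2 A Procedure for Query Answering

**Algorithm 3** The inputs are a consistent rational program, the set $\mathcal H$ and a query $F(d)$.

1. Compute $G$ and $W$ by Algorithm 2, and put $R=\{\tau(d):\tau\in W\}$.
2. If every type in $R$ satisfies $F$, return $[1,1]$ and halt. If none does, return $[0,0]$ and halt.
3. Among the $H\in\mathcal H$ satisfied by every type in $R$, select those for which $\{t\text{ live}:t\models H\}$ is minimal under inclusion.
4. For each selected $H$, return $[\ell,u]$, where $\ell$ and $u$ are the least and greatest values of $g(F\wedge H)/g(H)$ over $g\in G$ with $g(H)>0$. □

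Such a $g$ exists in Step 4, since $R$ is a nonempty set of live types satisfying $H$. All steps are finite.

**Theorem 3** For every consistent rational program, finite set $\mathcal H$ and query $F(d)$, Algorithm 3 returns exactly the correct answers of Definition 4.

*Proof.* By Theorem 2, $R$ is the set of types that $d$ takes in models. This justifies Step 2 and shows that Step 3 starts from the applicable classes.

Fix a model $J$. For $g\in G$ and $n\ge1$, adding $ng_t$ unnamed individuals of each type $t$ to $J$ gives an interpretation with population $v_J+ng$. By (1), it is a model. So every live type occurs in a model, and by Lemma 1 no other type does. Thus $\preceq$ is inclusion between the sets of live types in Step 3, and that step selects the preferred classes.

Let $H$ be selected. The inequalities $\ell\,g(H)\le g(F\wedge H)\le u\,g(H)$ hold for every $g\in G$, including those with $g(H)=0$. They are linear, so by Lemma 1 they hold for $v_I$ whenever $I$ is a model. Hence $range(F|H)\subseteq[\ell,u]$.

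Conversely, let $g(H)>0$. In the model with population $v_J+ng$, the proportion of $F$ within $H$ tends to $g(F\wedge H)/g(H)$ as $n\to\infty$. So the closed interval $range(F|H)$ contains $\ell$ and $u$. □

**Example 5** Pose $\mathit{Female}(joe)$ to the program of Example 1, with $\mathcal H=\{\mathit{Monk\_seal}\}$. Step 2 does not settle the query. The first two populations in Example 3 give the ratios $2/5$ and $9/20$, so the answer is $[0.4,0.45]$. □

## 5 Related Work

The framework, the counting of individuals by type and the linear forms of Definition 3 are those of Ng and Subrahmanian [7]. Algorithm 1 is their algorithm with one step changed. Ng [6] later gave a longer treatment, which also announces a sound and complete consistency algorithm. We have not had access to its algorithms or proofs. Our counterexamples therefore concern [7] only, we claim no priority for repairing Step 8, and we cannot compare our proof with Ng's line by line.

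The closest later work that we know is in description logic. Peñaloza and Potyka [10] study statistical statements over finite domains, and decide consistency for a fragment by integer programming over types. Their Lemma 10 combines models by copying and disjoint union, the device used in our Theorems 1 and 3. Baader and Ecke [2] determine the complexity of consistency for such knowledge bases. Baader, Bednarczyk and Rudolph [1] treat named individuals as well, and use closure of solutions under addition to pass from integer to rational linear programming. Decidability for rational bounds should therefore not be regarded as new. These papers handle logics with binary relations and prove complexity bounds, relying on external algorithms for constraint solving. In the monadic case, Lemma 1 does all the work of those algorithms, and it is applied once for all Herbrand models and all queries.

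Step 2 of Algorithm 2 is the double description method of Motzkin, Raiffa, Thompson and Thrall [9]. Identity (2) is an integer form of the standard argument for that method; see Ziegler [11, Lecture 1]. Computing conditional bounds from extreme distributions is also standard in work on convex sets of probabilities. Lukasiewicz [5] discusses the completeness of linear programming for such bounds, and the usual incompleteness of local inference rules. The preference for specific reference classes follows [7], and earlier Kyburg [4] and Bacchus [3].

## 6 Conclusions

The consistency and query theorems of [7] are false as printed. With one step corrected, and with the solvability test as a primitive, the consistency theorem holds for all empirical programs: copying a population makes room for the constants. For rational bounds, identity (2) replaces the solvability test. For consistent rational programs it also gives the query answers specified in Definition 4. The set $G$ can grow rapidly, so a linear programming solver remains the better choice for an implementation.

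## References

[1] F. Baader, B. Bednarczyk and S. Rudolph. (2020) *Satisfiability and Query Answering in Description Logics with Global and Local Cardinality Constraints*, arXiv:2002.06072.

[2] F. Baader and A. Ecke. (2017) *Extending the Description Logic ALC with More Expressive Cardinality Constraints on Concepts*, Proc. GCAI 2017, doi:10.29007/f3hh.

[3] F. Bacchus. (1990) *Representing and Reasoning with Probabilistic Knowledge*, MIT Press.

[4] H. E. Kyburg, Jr. (1974) *The Logical Foundations of Statistical Inference*, Reidel.

[5] T. Lukasiewicz. (1999) *Probabilistic Deduction with Conditional Constraints over Basic Events*, Journal of Artificial Intelligence Research, 10; arXiv:1105.5461.

[6] R. T. Ng. (1994) *Semantics, Consistency and Query Processing of Empirical Deductive Databases*, Technical Report TR-94-11, University of British Columbia.

[7] R. T. Ng and V. S. Subrahmanian. (1992) *Empirical Probabilities in Monadic Deductive Databases*, Proc. Eighth Conference on Uncertainty in Artificial Intelligence; arXiv:1303.5420.

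[8] N. J. Nilsson. (1986) *Probabilistic Logic*, Artificial Intelligence, 28, pp 71-87.

[9] T. S. Motzkin, H. Raiffa, G. L. Thompson and R. M. Thrall. (1953) *The Double Description Method*, in Contributions to the Theory of Games II, Princeton University Press, pp 51-73.

[10] R. Peñaloza and N. Potyka. (2017) *Towards Statistical Reasoning in Description Logics over Finite Domains (Full Version)*, arXiv:1706.03207.

[11] G. M. Ziegler. (1995) *Lectures on Polytopes*, Springer.
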